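# The Price of Not Knowing the Contamination Level in Mean-based Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies fixed-confidence best arm identification when each reward is replaced by an outlier with probability $\varepsilon$. Existing guarantees tolerate an error $U(\varepsilon)$ in each mean, with $\varepsilon$ set to a known upper bound. We require the guarantee at the actual, unknown level, and determine what this costs on uncontaminated rewards. For Gaussian arms we find the exact asymptotic sample complexity for every tolerance function $U$. At the smallest feasible tolerance, the bias of the median, the cost for small gaps is a factor $1.068\ldots$, whereas certifying medians costs $\pi/2$. For sub-Gaussian arms and a tolerance of order $\varepsilon\sqrt{\log(1/\varepsilon)}$, the factor is $1+\exp(-\Theta(1/\Delta^2))$ at gap $\Delta$, and we find the constant in the exponent for two arms. Finally, a factor of exactly one requires a tolerance as large as $\varepsilon\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, and such a tolerance suffices for small gaps.

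## 1 Introduction

**Overview.** In contaminated best arm identification (CBAI), a learner seeks the arm with the largest mean while an adversary replaces each reward with probability $\varepsilon$. The means can only be located up to an uncertainty $U$, so any arm within $2U$ of the best is accepted. For $K$ sub-Gaussian arms and $U=O(\varepsilon\sqrt{\log(1/\varepsilon)})$, Mukherjee, Tajer, Chen and Das [1, Theorem 4.3] state the bound
$$\lim_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\max\Big\{\frac{8K}{\varepsilon^2},\,64\beta H\Big\}.\tag{1}$$
Here $\tau$ is the number of pulls, $\delta$ is the error probability, $\beta>1$, and $H$ is a sum of inverse squared gaps.

In [1], $\varepsilon$ is a known upper bound on the contamination level, and the guarantee is stated at that bound. A cautious learner is therefore promised only a coarse answer, even if the data are clean. We ask for one procedure that meets the tolerance $U(\varepsilon)$ at every level simultaneously. Such a procedure must find the exact best arm on clean data. We call its *price* the ratio of its asymptotic sample complexity on clean Gaussian arms to the attack-free optimum $T^\star\in[H,2H]$. Our contributions are as follows.

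- We prove a lower bound for every tolerance function. One algorithm attains it on every Gaussian instance with stationary contamination and positive effective gaps.
- If $U(\varepsilon)\sim\gamma\varepsilon$, the optimal worst-case price for small gaps is an explicit constant $\kappa(\gamma)>1$. The minimax bias of the median can be guaranteed at all levels for $6.8\%$ more samples, and for no less.
- For sub-Gaussian arms and a tolerance of the order used in [1], we remove both the knowledge of $\varepsilon$ and the term $K/\varepsilon^2$ in (1). For small gaps we replace $64\beta H$ by $T^\star$ times a factor exponentially close to one. A lower bound shows that the exponent is sharp for two arms.
- We determine when robustness is free. The price exceeds one on every instance if $U(\varepsilon)\le\varepsilon\exp(o(\sqrt{\log(1/\varepsilon)}))$. For arbitrarily small $c>0$, a tolerance of order $\varepsilon\exp(c\sqrt{\log(1/\varepsilon)})$ gives price exactly one for all sufficiently small gaps.

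**Related Literature.** We discuss bandits first and robust statistics second.

Garivier and Kaufmann [3] determined the attack-free complexity $T^\star$, and Degenne and Serré [7] study optimal rates for general identification problems. Altschuler, Brunel and Malek [2] introduced CBAI, with medians as the target. The mean-based formulation is from [1]. We use its model but none of its theorems: its concentration lemma trims a fraction $\varepsilon/2$ from each side, which cannot remove a fraction $\varepsilon$ of outliers placed on one side. Agrawal et al. [5] use divergences between contamination neighborhoods to bound regret when $\varepsilon$ is known. Jin and Zhou [6] show that the clean Lai–Robbins regret constant can be retained when corruption is measured by its total magnitude. Theorem 4.5 shows that the analogous statement fails for CBAI at the usual tolerances.

Huber proved that the median has minimax bias [8] and that least favorable distributions have clipped likelihood ratios [9]. Hampel [10] and Martin and Zamar [11] studied the trade-off between bias and efficiency for estimators. Our $\kappa(\gamma)$ is a one-sided version of Hampel's trade-off, obtained here as a bound on all sequential procedures. The one-sided score appears in asymptotic robust tests with given radii [12]. Point estimators can adapt to $\varepsilon$ at a constant-factor cost [13], while Luo and Gao [14] show that confidence intervals pay an exponential cost in sample size. A tolerance that grows with $\varepsilon$ lies between these two settings, and to our knowledge its cost had not been determined.

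Our algorithm uses robust test supermartingales in the manner of [15, 16] and the verification viewpoint of [17]. The idea of suspending a candidate that falls behind its claimed performance comes from model selection [19].

## 2 Contaminated best arm identification at an unknown level

**Setting.** We rescale so that $\sigma=1$. The reward laws $P_1,\dots,P_K$ have means $\mu_1,\dots,\mu_K$ and belong to a known class $\mathcal P$. This is either the Gaussian class $\mathsf G=\{\mathcal N_m:m\in\mathbb R\}$, where $\mathcal N_m=\mathcal N(m,1)$, or the class $\mathsf{SG}$ of laws with $\mathbb Ee^{u(X-\mathbb EX)}\le e^{u^2/2}$ for all $u$.

Given the past and the choice $A_t=i$, the reward $R_t$ has law
$$G_i(t)=(1-\varepsilon)P_i+\varepsilon Q_i(t).$$
An instance is *stationary* if $G_i(t)=G_i$ for all $t$, and *clean* if $\varepsilon=0$. Our lower bounds use only stationary instances. In our upper bounds, $Q_i(t)$ may vary with time and depend on the past unless stated otherwise. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

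**Tolerance at the actual level.** Fix $\bar\varepsilon\in(0,1/2)$. A *tolerance* is a continuous function $U$ on $[0,\bar\varepsilon]$ with $U(0)=0$ and $U>0$ elsewhere. Arm $a$ is *wrong* for $(\varepsilon,P_1,\dots,P_K)$ if $\mu_a<\max_i\mu_i-2U(\varepsilon)$.

**Definition 2.1 ($(U,\delta)$-PAC).** A procedure with stopping time $\tau$ and output $\hat a$ is $(U,\delta)$-PAC on $\mathcal P$ if
$$\mathbb P(\tau<\infty,\ \hat a\text{ is wrong})\le\delta$$
for every $\varepsilon\in[0,\bar\varepsilon]$ and every instance at level $\varepsilon$.

This is the guarantee of [1, Definition 2.2], imposed at all levels at once.

**Key assumptions.** In the analysis we label the best arm $1$.

(i) For statements about sample complexity, the effective gaps $\Delta_j\triangleq\mu_1-\mu_j-2U(\varepsilon)$, $j\ne1$, are positive, as in [1].

(ii) The learner knows $\mathcal P$, $U$ and $\bar\varepsilon$, but not $\varepsilon$.

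## 3 CBAI algorithm

The algorithm serves to show that our lower bounds are attained. We make no claim of computational efficiency.

**Scores.** Let $\mathcal T$ be a countable dense subset of $C[-\infty,\infty]$ that contains $0$. For a function $f$ bounded above, define
$$\Lambda(f;\varepsilon,P)\triangleq(1-\varepsilon)\mathbb E_Pe^f+\varepsilon\sup e^f .$$
This bounds the expectation of $e^f$ under every $\varepsilon$-contamination of $P$.

A *plan* $(a,w,\rho,\mathcal F)$ consists of an answer $a\in[K]$, a rational probability vector $w$, a rational claimed rate $\rho>0$, and a finite nonempty set $\mathcal F\subset\mathcal T^K$. It is *valid* if, for every $(\varepsilon',P'_1,\dots,P'_K)\in[0,\bar\varepsilon]\times\mathcal P^K$ for which $a$ is wrong, some $f\in\mathcal F$ satisfies
$$\Lambda(f_i;\varepsilon',P_i')\le1\quad\text{for all } i .$$

Enumerate the valid plans as $(a_p,w_p,\rho_p,\mathcal F_p)$, $p\ge1$, so that $\rho_p\le p$ and all functions of plan $p$ are bounded by $p$ in absolute value. This can be arranged by padding the list with a plan having $\rho=1$ and $\mathcal F=\{0\}$.

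Rounds are assigned to plans. Let $n_p$ count the rounds assigned to $p$ so far, and set
$$S_p\triangleq\min_{f\in\mathcal F_p}\ \sum_{s\text{ assigned to }p}f_{A_s}(R_s),\qquad Y_a\triangleq\sum_{p:\,a_p=a}S_p .$$

**Algorithm 1.** In round $t=1,2,\dots$, do the following.

1. *Arm selection rule.* Call plan $p$ *live* if $p\le t^{1/6}$ and $S_p\ge\rho_pn_p-t^{2/3}$. Assign the round to a live plan with the largest $\rho_p$, and draw $A_t\sim w_p$. If no plan is live, pull any arm and discard the reward.
2. *Stopping rule.* Update the scores. If $Y_a\ge\log(K/\delta)$ for some $a$, stop and output $a$.

## 4 Performance guarantees

For a vector of positive gaps $\Delta$, define
$$T^\star(\Delta)^{-1}\triangleq\max_w\ \min_{j\ne1}\ \min_{0\le\theta\le\Delta_j}\frac{w_1\theta^2+w_j(\Delta_j-\theta)^2}{2},\qquad H\triangleq\frac2{\Delta_{\min}^2}+\sum_{j\neq1}\frac2{\Delta_j^2},$$
where $w$ ranges over probability vectors. By [3], $T^\star$ is the optimal value of $\lim_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)$ for attack-free Gaussian bandits, and $H\le T^\star\le2H$. For two arms, $T^\star=8/\Delta^2$.

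For a law $G$, let
$$d(G;\varepsilon,m)\triangleq\inf_Q\mathrm{KL}\big(G\,\|\,(1-\varepsilon)\mathcal N_m+\varepsilon Q\big).$$
For a stationary Gaussian instance $\nu$ satisfying (i), define
$$T_U(\nu)^{-1}\triangleq\sup_w\inf_{(\varepsilon',m)\in\mathsf{Alt}}\sum_{i}w_i\,d(G_i;\varepsilon',m_i),\tag{2}$$
where
$$\mathsf{Alt}\triangleq\big\{(\varepsilon',m)\in[0,\bar\varepsilon]\times\mathbb R^K:\ m_j-m_1\ge2U(\varepsilon')\text{ for some }j\ne1\big\}.$$
An alternative can hide behind a larger contamination level, but it must then move its means further.

**Theorem 4.1 (Lower bound).** *Let $\delta<1/2$, and let $\nu$ be a stationary Gaussian instance satisfying (i). Every procedure that is $(U,\delta)$-PAC on $\mathsf G$, and hence every procedure that is $(U,\delta)$-PAC on $\mathsf{SG}$, satisfies*
$$\mathbb E_\nu[\tau]\ge T_U(\nu)\,(1-2\delta)\log\frac{1-\delta}{\delta}.$$

*Proof.* See Appendix A.

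For two arms the alternatives in the proof satisfy (i). The bound then holds even if correctness is required only under that assumption.

Write $\mathsf{SC}(\nu)\triangleq\limsup_{\delta\to0}\mathbb E_\nu[\tau]/\log(1/\delta)$ for Algorithm 1.

**Theorem 4.2 ($\delta$-PAC and sample complexity).** *For either class $\mathcal P$, Algorithm 1 is $(U,\delta)$-PAC on $\mathcal P$. If $\mathcal P=\mathsf G$, then $\mathsf{SC}(\nu)=T_U(\nu)$ on every stationary instance satisfying (i).*

*Proof.* See Appendix B.

The optimal price on the Gaussian class is therefore $T_U/T^\star$. Our main results evaluate this ratio, starting with linear tolerances.

**Theorem 4.3 (Linear tolerance).** *Suppose that $U(\varepsilon)/\varepsilon\to\gamma\in(0,\infty)$ as $\varepsilon\to0$. Let $k$ be the unique solution of $k+\varphi(k)/\Phi(k)=\gamma$, let $Z\sim\mathcal N_0$, and put*
$$\kappa(\gamma)\triangleq\frac{\operatorname{Var}\max(Z,-k)}{\Phi(k)^2}=\frac{1+\gamma k}{\Phi(k)}-\gamma^2 .$$
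*Then $\kappa(\gamma)>1$. For every $K\ge2$,*
$$\lim_{r\to0}\ \sup\Big\{\frac{T_U(\nu)}{T^\star(\Delta)}:\ \nu\text{ clean Gaussian},\ 0<\Delta_j\le r\text{ for all }j\neq 1\Big\}=\kappa(\gamma).$$
*For $K=2$, the ratio itself tends to $\kappa(\gamma)$ as $\Delta\to0$.*

*Proof.* See Appendix D.

The main example is Huber's minimax bias
$$U_{\rm med}(\varepsilon)\triangleq\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),$$
for which $\gamma=\sqrt{\pi/2}$. At $u=U_{\rm med}(\varepsilon)$, both $\mathcal N_u$ and $\mathcal N_{-u}$ can be contaminated to the density $(1-\varepsilon)\max\{\varphi(z-u),\varphi(z+u)\}$. So no smaller tolerance allows identification on all instances satisfying (i).

**Corollary 4.1.** *Let $\mathcal P=\mathsf G$ and $U=U_{\rm med}$. Algorithm 1 has $\mathsf{SC}(\nu)=O(H+K)$ on every instance satisfying (i), with a constant depending only on $\bar\varepsilon$. Its worst-case price for small gaps is $\kappa(\sqrt{\pi/2})=1.068\ldots$, and no $(U,\delta)$-PAC procedure does better.*

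*Proof.* See Appendix D.

Moving the median of $\mathcal N_0$ by $\theta$ costs a divergence of only $(1+o(1))\theta^2/\pi$, compared with $\theta^2/2$ for a shift. A procedure that certifies the order of the medians for arbitrary laws therefore pays $\pi/2$. The saving in Corollary 4.1 arises because each arm has to be bounded in only one direction, so its rewards have to be clipped on only one side.

We turn to sub-Gaussian arms, for which the order $\varepsilon\sqrt{\log(1/\varepsilon)}$ is unavoidable [18, Lemma 19]. Put
$$\lambda(\varepsilon)\triangleq\sqrt{2\log(e/\varepsilon)},\qquad U_C(\varepsilon)\triangleq\frac{C\varepsilon\lambda(\varepsilon)}{1-2\varepsilon}.$$

**Theorem 4.4 (Sub-Gaussian tolerance).** *Let $C>1$, $U=U_C$ and $\mathcal P=\mathsf{SG}$. Let $x_C$ be the positive root of $e^x-1=Cx$.*

*(a) For every $x\in(0,x_C)$ there is $\theta_0=\theta_0(x,C,\bar\varepsilon)>0$ with the following property. On every sub-Gaussian instance satisfying (i) with $\Delta_{\max}\le\theta_0$, at any level and under any contamination,*
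$$\mathsf{SC}(\nu)\le T^\star(\Delta)\big(1+e^{-x^2/(2\Delta_{\max}^2)}\big).$$
*If $K=2$, then moreover*
$$\mathsf{SC}(\nu)\le\frac8{\Delta^2}\big(1+e^{-2x^2/\Delta^2}\big).$$
*For arbitrary positive effective gaps, $\mathsf{SC}(\nu)=O(H+K)$, with a constant depending only on $C$ and $\bar\varepsilon$.*

*(b) For every $x>x_C$ and all sufficiently small $\Delta$, the clean two-armed Gaussian instance has*
$$T_U(\nu)\ge\frac8{\Delta^2}\big(1+e^{-2x^2/\Delta^2}\big).$$

*Proof.* See Appendix E.

The optimal two-armed price is thus $1+\exp(-(2x_C^2+o(1))/\Delta^2)$. The last theorem says how much tolerance is needed to remove this excess.

**Theorem 4.5 (When robustness is free).**

*(a) If $U(\varepsilon)\le\varepsilon e^{o(\lambda(\varepsilon))}$ as $\varepsilon\to0$, then $T_U(\nu)>T^\star(\Delta)$ on every clean Gaussian instance with a unique best arm.*

*(b) Let $\alpha\in(0,1]$, $\mathcal P=\mathsf{SG}$ and*
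$$U(\varepsilon)=\frac{\varepsilon\,(\lambda(\varepsilon)+e^{\alpha\lambda(\varepsilon)})}{1-2\varepsilon}.$$
*There is $\theta_0=\theta_0(\alpha,\bar\varepsilon)>0$ such that $\mathsf{SC}(\nu)\le T^\star(\Delta)$ on every sub-Gaussian instance satisfying (i) with $\Delta_{\max}\le\theta_0$. In particular, the price equals one for these gaps.*

*Proof.* See Appendix F.

## 5 Numerical values

The following values are evaluations of the formula in Theorem 4.3. We ran no simulations.

| Slope $\gamma$ | Clipping parameter $k$ | Price $\kappa(\gamma)$ |
|---|---|---|
| $0.525$ | $-1$ | $2.72$ |
| $0.798$ | $0$ | $1.363$ |
| $\sqrt{\pi/2}$ | $0.945$ | $1.068$ |
| $2$ | $1.937$ | $1.006$ |

Slopes below $\sqrt{\pi/2}$ still have a finite price on clean data. The procedure must then fail to stop on some contaminated instances satisfying (i).

## 6 Conclusions

We have determined the cost of meeting the CBAI guarantee at the actual contamination level. The cost is a constant factor for linear tolerances and an exponentially small excess for the sub-Gaussian tolerance. It vanishes only at the scale $\varepsilon\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$.

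The lower bound holds for every $\delta<1/2$, but the upper bounds are asymptotic in $\delta$, and the explicit prices concern small gaps. We also assume a known noise scale. Attaining these prices with a practical algorithm remains open.

## A Proof of Theorem 4.1

Let $\mathcal N_{\pm\infty}$ be the point masses at $\pm\infty$, and set $d(G;\varepsilon,\pm\infty)=\log(1/\varepsilon)$.

**Lemma A.1.** *Fix a law $G$ on $\mathbb R$ and $\varepsilon\in[0,\bar\varepsilon]$.*

*(a) The map $m\mapsto d(G;\varepsilon,m)$ is upper semicontinuous on $[-\infty,\infty]$.*

*(b) If $r<d(G;\varepsilon,m)$, there is $f\in\mathcal T$ with $\mathbb E_Gf>r$ and $\Lambda(f;\varepsilon,\mathcal N_m)<1$.*

*Proof.* (a) The choice $Q=G$ gives $d\le\log(1/\varepsilon)$, which handles $m=\pm\infty$. If $\varepsilon=0$, then $\mathrm{KL}(G\|\mathcal N_m)$ is either infinite for all real $m$ or a quadratic in $m$.

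Let $\varepsilon>0$, and replace a given $Q$ by $(1-\zeta)Q+\zeta G$. This raises the divergence at $m$ by at most $-\log(1-\zeta)$. It also bounds the log-likelihood ratio above by $\log(1/(\varepsilon\zeta))$, uniformly in $m$. Apply the reverse Fatou lemma as $m'\to m$, let $\zeta\to0$, and take the infimum over $Q$.

(b) The inequalities are strict, so it suffices to find $f\in C[-\infty,\infty]$.

If $m=\pm\infty$, choose $M\in(r,\log(1/\varepsilon))$ and then $M'<M$ with $e^{M'}+\varepsilon e^M<1$. Take $f$ with values in $[M',M]$ that equals $M$ on a sufficiently large interval and $M'$ at $\pm\infty$.

For finite $m$, a bounded measurable $f$ suffices, since it can be approximated in $L^1(G+\mathcal N_m)$ by elements of $C[-\infty,\infty]$ with the same bounds. For $\varepsilon=0$, the Donsker–Varadhan formula provides such an $f$.

For $\varepsilon>0$ we use Huber's construction [9]. Let $g$ and $p$ be the densities of $G$ and $\mathcal N_m$ with respect to their sum. The function $g^*=\max\{(1-\varepsilon)p,cg\}$ has mass at most $1$ for $c=\varepsilon$ and at least $1$ for $c=1$. Choose $c$ so that the mass is $1$. Then $g^*=(1-\varepsilon)p+\varepsilon q$ for a density $q$.

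The ratio $h=g/g^*$ is at most $1/c$, with equality wherever $q>0$. Hence
$$(1-\varepsilon)\mathbb E_{\mathcal N_m}h+\varepsilon/c=\int hg^*=1,\qquad\mathbb E_G\log h\ge d(G;\varepsilon,m).$$
Take $f=\log\max(h,\zeta)-\log(1+2\zeta)$ with $\zeta$ small. ∎

Let $\mathsf{Alt}^\circ$ be the subset of $\mathsf{Alt}$ defined by a strict inequality. Let $\overline{\mathsf{Alt}}$ be the closure of $\mathsf{Alt}$ in the compact space $[0,\bar\varepsilon]\times[-\infty,\infty]^K$.

Every $(\varepsilon',m)\in\overline{\mathsf{Alt}}$ is a limit of points of $\mathsf{Alt}^\circ$ with the same level $\varepsilon'$. Indeed, take points $(\varepsilon_n,m^n)\in\mathsf{Alt}$ converging to it, and add $2|U(\varepsilon')-U(\varepsilon_n)|+1/n$ to the relevant coordinate $m_j^n$. By Lemma A.1(a),
$$\text{the infimum in (2) is the same over }\mathsf{Alt}^\circ,\ \mathsf{Alt}\text{ and }\overline{\mathsf{Alt}}.\tag{3}$$

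To prove the theorem, assume $\mathbb E_\nu[\tau]<\infty$. Take $(\varepsilon',m)\in\mathsf{Alt}^\circ$ and any laws $G_i'=(1-\varepsilon')\mathcal N_{m_i}+\varepsilon'Q_i$. The event $\{\tau<\infty,\hat a=1\}$ has probability at least $1-\delta$ under $\nu$ and at most $\delta$ under this alternative. The change-of-measure inequality [4, Lemma 1], applied to $\tau\wedge n$ with $n\to\infty$, gives
$$\sum_i\mathbb E_\nu[N_i]\,\mathrm{KL}(G_i\|G_i')\ge(1-2\delta)\log\frac{1-\delta}\delta,$$
where $N_i$ counts the pulls of arm $i$. Set $w_i=\mathbb E_\nu[N_i]/\mathbb E_\nu[\tau]$, take the infimum over alternatives, and use (3). ∎

## B Proof of Theorem 4.2

**Correctness.** Suppose that $a$ is wrong. For each plan with answer $a$, select an $f\in\mathcal F_p$ that witnesses validity for the true instance. Sum the selected scores over the rounds assigned to these plans. The exponential of this sum is a nonnegative supermartingale that starts at $1$ and dominates $e^{Y_a}$. Ville's inequality gives
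$$\mathbb P\big(\exists t:\ Y_a(t)\ge y\big)\le e^{-y}.\tag{4}$$
Take $y=\log(K/\delta)$ and sum over the wrong arms.

**Lemma B.1.** *Suppose that (i) holds. If a valid plan $(1,w,\rho,\mathcal F)$ satisfies $\sum_iw_i\mathbb E_{G_i(t)}f_i\ge\rho$ for all $f\in\mathcal F$ and all $t$, then $\mathsf{SC}(\nu)\le1/\rho$.*

*Proof.* Let $q$ be the index of this plan. The arm selection rule does not depend on $\delta$, so we run it forever. Let $\mathcal E_t$ be the event that $q$ is live in all rounds $s\in[\sqrt t,t]$ and that $Y_a(t)\le\sqrt t$ for all $a\ne1$.

For each $f\in\mathcal F$, the sum of $f_{A_s}(R_s)-\rho$ over the rounds assigned to $q$ is a submartingale with increments bounded by $2q$. By (i), every $a\ne1$ is wrong. Azuma's inequality and (4) give, for $t\ge q^{12}$,
$$\mathbb P(\mathcal E_t^c)\le t|\mathcal F|e^{-t^{1/6}/(8q^2)}+Ke^{-\sqrt t}.$$
These probabilities are summable.

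At most $t^{1/6}$ plans are used by time $t$. Each was live just before its last use, so
$$S_p\ge\rho_pn_p-t^{2/3}-2t^{1/6}.$$
On $\mathcal E_t$, every round in $[\sqrt t,t]$ goes to a plan with $\rho_p\ge\rho$. Summing over plans and subtracting the scores of the wrong answers gives
$$Y_1(t)\ge\rho(t-\sqrt t)-3t^{5/6}-K\sqrt t .$$
The right side exceeds $\log(K/\delta)$ for all $t\ge t_\delta$, where $t_\delta=(1+o(1))\log(1/\delta)/\rho$. Hence $\mathbb E[\tau]\le t_\delta+1+\sum_t\mathbb P(\mathcal E_t^c)$. ∎

**Sample complexity.** Fix a rational $\rho$ with $0<\rho<1/T_U(\nu)$. If there is none, then $T_U(\nu)=\infty$ and no upper bound is needed. The infimum in (2) is homogeneous and nondecreasing in $w$, so it exceeds $\rho$ for some rational $w$ with positive entries.

By (3) and Lemma A.1(b), every $(\varepsilon',m)\in\overline{\mathsf{Alt}}$ admits $f\in\mathcal T^K$ with
$$\sum_iw_i\mathbb E_{G_i}f_i>\rho,\qquad\Lambda(f_i;\varepsilon',\mathcal N_{m_i})<1\quad\text{for all }i.$$
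The second condition is open in $(\varepsilon',m)$. By compactness, finitely many such $f$ cover $\overline{\mathsf{Alt}}$, and they form a valid plan. Lemma B.1 gives $\mathsf{SC}(\nu)\le1/\rho$. Let $\rho\uparrow1/T_U(\nu)$ and combine with Theorem 4.1. ∎

## C Reduction to a single arm

**Lemma C.1.** *Let $\Delta>0$. Suppose that $\mu_1-\mu_j\ge\Delta+2u$ and $\mu_j'-\mu_1'\ge2u'$. Then there is $\theta\in[0,\Delta]$ such that*

- *$\mu_1-\mu_1'\ge\theta+u+u'$ if $\theta>0$;*
- *$\mu_j'-\mu_j\ge\Delta-\theta+u+u'$ if $\theta<\Delta$.*

*Proof.* The numbers $\mu_1-\mu_1'-u-u'$ and $\mu_j'-\mu_j-u-u'$ sum to at least $\Delta$. Let $\theta$ be the first of them, clipped to $[0,\Delta]$. ∎

Let $r:[0,\theta_0]\to[0,\infty)$ satisfy $r(0)=0$. Call $r$ *attainable at level $\varepsilon$* if, for all $\theta\in(0,\theta_0]$, $\varepsilon'\in[0,\bar\varepsilon]$ and $\zeta>0$, some $f\in C[-\infty,\infty]$ satisfies
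$$\Lambda(f;\varepsilon',P')\le1\quad\text{for all }P'\in\mathcal P\text{ with mean at least }\theta+U(\varepsilon)+U(\varepsilon'),\tag{5}$$
$$(1-\varepsilon)\mathbb E_Pf+\varepsilon\inf f\ge r(\theta)-\zeta\quad\text{for all }P\in\mathcal P\text{ with mean }0.\tag{6}$$

**Lemma C.2.** *Let $r$ be attainable at the level of $\nu$, and let $0<\Delta_j'\le\min(\Delta_j,\theta_0)$. Then*
$$\mathsf{SC}(\nu)^{-1}\ge\sup_w\ \min_{j\ne1}\ \inf_{0\le\theta\le\Delta_j'}\big[w_1r(\theta)+w_jr(\Delta_j'-\theta)\big].$$

*Proof.* It suffices to consider rational $w$. Both classes $\mathcal P$ are invariant under translation and reflection.

For each triple $(j,\theta,\varepsilon')$, build a $K$-tuple of scores. For arm $j$, take the function in (5)–(6) with separation $\Delta_j'-\theta$, evaluated at $x-\mu_j$. For arm $1$, take the function with separation $\theta$, evaluated at $\mu_1-x$. Use $0$ for the other arms and for a zero separation.

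Subtract $\zeta$ from each function obtained from (5)–(6), and approximate the result in $\mathcal T$. Then (5) holds with a positive margin, and (6) holds with $3\zeta$ in place of $\zeta$. The functions are bounded and uniformly continuous, and $U$ is continuous. So (5) persists on a neighborhood of $(\theta,\varepsilon')$.

For each $j$, choose finitely many of these neighborhoods covering $[0,\Delta_j']\times[0,\bar\varepsilon]$. By Lemma C.1, the corresponding tuples form a valid plan with answer $1$. By (6), each tuple has expected score at least $w_1r(\theta)+w_jr(\Delta_j'-\theta)-3\zeta$ in every round. Apply Lemma B.1 and let $\zeta\to0$. ∎

For clean Gaussian instances, write
$$d_\varepsilon(s)\triangleq d(\mathcal N_0;\varepsilon,s),\qquad D(\theta)\triangleq\inf\{d_\varepsilon(s):\ 0\le\varepsilon\le\bar\varepsilon,\ s\ge\theta+U(\varepsilon)\}.$$
Then
$$\frac1{D(\Delta_{\min}/2)}\le T_U(\nu)\le T^\star(\Delta)\sup_{0<\theta\le\Delta_{\max}}\frac{\theta^2}{2D(\theta)}.\tag{7}$$
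For the first inequality, move the best mean down and the second best mean up by the same $s\ge\Delta_{\min}/2+U(\varepsilon)$. This alternative costs at most $d_\varepsilon(s)$ for every $w$. The second inequality follows by applying Lemma C.1 with $u=0$ to each alternative in (2).

## D Proofs of Theorem 4.3 and Corollary 4.1

For $k\in\mathbb R$, put
$$W=\max(Z,-k),\qquad m_k=\mathbb EW,\qquad V_k=\operatorname{Var}W,\qquad g(k)=k+\frac{\varphi(k)}{\Phi(k)}.$$
We have $g(k)=\mathbb E[k-Z\mid Z<k]$ and $g'(k)=\operatorname{Var}(Z\mid Z<k)>0$, and $g$ maps $\mathbb R$ onto $(0,\infty)$. Integration gives $m_k=\varphi(k)-k\Phi(-k)$ and $\mathbb EW^2=\Phi(k)-km_k$. Hence
$$k+m_k=g(k)\Phi(k),\qquad V_k=\Phi(k)\big(1-g(k)m_k\big).\tag{8}$$
This proves that the two formulas for $\kappa$ agree. Since $\operatorname{Cov}(W,Z)=\Phi(k)$ and $W$ is not affine in $Z$, the Cauchy–Schwarz inequality gives $\kappa>1$.

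The main step is to show that
$$D(\theta)=(1+o(1))\frac{\theta^2}{2\kappa(\gamma)}\qquad(\theta\to0).\tag{9}$$

**Upper bound on $D$.** Choose $k$ with $g(k)=\gamma$. For small $s>0$, define $\varepsilon$ by $(1-\varepsilon)^{-1}=\mathbb Ee^{sW-s^2/2}$. Then $\varepsilon=m_ks+O(s^2)$, and $\varepsilon>0$. The probability density
$$(1-\varepsilon)\varphi(z)e^{s\max(z,-k)-s^2/2}$$
dominates $(1-\varepsilon)\varphi(z-s)$, so it is an $\varepsilon$-contamination of $\mathcal N_s$. Therefore
$$d_\varepsilon(s)\le\log\mathbb Ee^{sW}-sm_k=V_ks^2/2+O(s^3).$$
By (8),
$$\theta(s)\triangleq s-U(\varepsilon)=(1-\gamma m_k+o(1))s=\big(V_k/\Phi(k)+o(1)\big)s .$$
This continuous function takes all small positive values. Substituting gives $D(\theta)\le(1+o(1))\theta^2\Phi(k)^2/(2V_k)$.

**Lower bound on $D$.** Let $\theta\le1$ and $s=\theta+U(\varepsilon)$. For arbitrary $k$ and $\eta>0$, take $f(x)=-\eta(\max(x,-k)-m_k)$. This function is nonincreasing, has mean zero under $\mathcal N_0$, and has supremum $\eta g(k)\Phi(k)$. For all $s'\ge s$, the Donsker–Varadhan inequality gives
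$$d_\varepsilon(s')\ge-\log\Lambda(f;\varepsilon,\mathcal N_{s'})\ge1-\Lambda(f;\varepsilon,\mathcal N_s).$$
We use $e^f\le1+f+\frac12f^2e^{\eta g(k)}$. By convexity in $s$, we also have $\mathbb E\max(Z+s,-k)\ge m_k+s\Phi(k)$. Together these give
$$d_\varepsilon(s')\ge\eta\,\Phi(k)\big[(1-\varepsilon)s-g(k)\varepsilon\big]-\frac{\eta^2}2e^{\eta g(k)}M,\tag{10}$$
where
$$M=(1-\varepsilon)\mathbb E\big(\max(Z+s,-k)-m_k\big)^2+\varepsilon g(k)^2\Phi(k)^2 .$$

First choose $k$ with $g(k)=\frac12\inf_{0<\varepsilon\le\bar\varepsilon}(1-\varepsilon)U(\varepsilon)/\varepsilon$, which is positive. The bracket in (10) is then at least $g(k)\varepsilon$, and $M$ is bounded. Taking $\eta$ to be a small multiple of $\varepsilon$ gives $d_\varepsilon(s')\ge c\varepsilon^2$, with $c>0$ independent of $\theta$ and $\varepsilon$. Thus $d_\varepsilon(s')\ge\theta^2$ whenever $\varepsilon\ge\theta/\sqrt c$.

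For $\varepsilon\le\theta/\sqrt c$, choose instead $g(k)=\gamma$. Uniformly in this range, the bracket is $(1+o(1))\theta$ and $M=V_k+o(1)$. Taking $\eta=\theta\Phi(k)/V_k$ gives $d_\varepsilon(s')\ge(1-o(1))\theta^2\Phi(k)^2/(2V_k)$. This proves (9).

**Conclusion.** Equations (7) and (9) give the upper bound for all $K$ and the limit for $K=2$. For $K>2$, fix the gaps $\Delta_3,\dots,\Delta_K$ at $r$ and let $\Delta_2\to0$. An arbitrarily small total weight then suffices for arms $3,\dots,K$, so $T^\star\sim8/\Delta_2^2$. The first inequality in (7) shows that the supremum in the theorem is at least $\kappa(\gamma)$. ∎

**Proof of Corollary 4.1.** The statement about the price follows from Theorems 4.1–4.3.

For the general bound, let $\theta\le1$, $v=\theta+U(\varepsilon)$ and $q=(1-\varepsilon)\Phi(v)>1/2$. Let $e^f$ equal $2q$ on $(-\infty,v]$ and $2(1-q)$ elsewhere. Any $\varepsilon'$-contamination of a Gaussian with mean at least $v+U_{\rm med}(\varepsilon')$ gives $(-\infty,v]$ probability at most $1/2$. So (5) holds.

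By Pinsker's inequality, the left side of (6) is
$$q\log(2q)+(1-q)\log(2(1-q))\ge2(q-\tfrac12)^2\ge\tfrac12\theta^2\varphi(U(\bar\varepsilon)+1)^2 .$$
Gaussian densities are bounded, so we may replace the jump of $f$ by a steep ramp and subtract an arbitrarily small constant. Lemma C.2 with $\Delta_j'=\min(\Delta_j,1)$, together with $T^\star\le2H$, completes the proof. ∎

## E Proof of Theorem 4.4

Write $b(\varepsilon)=\varepsilon\lambda(\varepsilon)$, with $b(0)=0$. This function is increasing.

**Lemma E.1.** *Let $\mathcal P=\mathsf{SG}$ and $U(\varepsilon)=B(\varepsilon)/(1-2\varepsilon)$, with $B$ nondecreasing. Put $S=1+2U(\bar\varepsilon)$. For $\theta\in(0,1]$, $\varepsilon,\varepsilon'\in[0,\bar\varepsilon]$ and $\zeta>0$, conditions (5)–(6) can be met with $r(\theta)$ replaced by*
$$\frac{\theta^2}2+\theta\big[B(\varepsilon)-b(\varepsilon)-\theta\varepsilon\big]+\theta\big[B(\varepsilon')-b(\varepsilon')-\theta\varepsilon'\big]-\varepsilon'(e^y-1-y),\tag{11}$$
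*where $y=\theta(\lambda(\varepsilon')+S)$. The last term is read as zero if $\varepsilon'=0$.*

*Proof.* Let $\xi$ be centered and $1$-sub-Gaussian. The inequality $u_+\le e^{ku-1}/k$ gives
$$\mathbb E(\pm\xi-k)_+\le\ell(k)\triangleq\frac{e^{-k^2/2}}{ek}\qquad(k>0).$$
Put $s=\theta+U(\varepsilon)+U(\varepsilon')\le S$, $k=\sqrt{2\log(1/\varepsilon)}$ and $k'=\sqrt{2\log(1/\varepsilon')}$. Since $k\ge1$, we have $(k+1/(ek))^2\le k^2+2$, and likewise for $k'$. Hence
$$\varepsilon k+\ell(k)\le b(\varepsilon),\qquad\varepsilon'k'+\ell(k')\le b(\varepsilon').\tag{12}$$
If a level is zero, take the corresponding clipping point large and finite. The resulting error in (12) is absorbed by $\zeta$.

Let $\psi(x)$ be $x$ clipped to $[-k',s+k]$. If $X'$ has mean at least $s$ and $\xi=X'-\mathbb EX'$, then $\psi(X')\ge s+\min(\xi,k)$. Also,
$$e^{-\theta\min(\xi,k)}\le e^{-\theta\xi}+\theta(\xi-k)_+ .$$
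Therefore
$$\Lambda(-\theta\psi;\varepsilon',P')\le e^{-\theta s}\Big[(1-\varepsilon')\big(e^{\theta^2/2}+\theta\ell(k)\big)+\varepsilon'e^{\theta(k'+s)}\Big]\le e^L,$$
where
$$L=-\theta s+\theta^2/2+\theta\ell(k)+\varepsilon'\big(e^{\theta(k'+s)}-1\big).$$
So $f=-\theta\psi-L$ satisfies (5).

If $P$ has mean zero, then $\mathbb E_P\psi\le\ell(k')$. With $y_0=\theta(k'+s)$, the left side of (6) is at least
$$-\theta\ell(k')-\theta\varepsilon(s+k)-L\ \ge\ \theta\big[s(1-\varepsilon-\varepsilon')-b(\varepsilon)-b(\varepsilon')\big]-\frac{\theta^2}2-\varepsilon'(e^{y_0}-1-y_0),$$
by (12). We have $y_0\le y$ when $\varepsilon'>0$. Finally,
$$\big(U(\varepsilon)+U(\varepsilon')\big)(1-\varepsilon-\varepsilon')=B(\varepsilon)+B(\varepsilon')+\big(U(\varepsilon)-U(\varepsilon')\big)(\varepsilon-\varepsilon').$$
The last product is nonnegative because $U$ is nondecreasing. This gives (11). ∎

**Part (a).** Take $B=Cb$, and fix $x<x_1<x_2<x_C$. The first bracket in (11) is nonnegative for $\theta\le C-1$.

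For $\varepsilon'>0$, write $\lambda=\lambda(\varepsilon')\ge\sqrt2$ and $h(y)=(e^y-1)/y$. The function $h$ increases from $1$, and $h(x_C)=C$. The last two terms of (11) sum to
$$\theta\varepsilon'\big[(C-1)\lambda-\theta-(\lambda+S)(h(y)-1)\big].\tag{13}$$

Suppose first that $\theta\lambda\le x_2$. For small $\theta$ we have $h(y)\le h(x_2+\theta S)\le C'$ for a constant $C'<C$. So (13) is nonnegative when $\lambda$ exceeds a constant $\lambda_0$. For $\lambda\le\lambda_0$, we have $y\to0$ uniformly as $\theta\to0$, and (13) is again nonnegative for small $\theta$.

Suppose next that $\theta\lambda>x_2$. Since $\varepsilon'=e^{1-\lambda^2/2}$, for small $\theta$ the quantity (13) is at least
$$-\varepsilon'(\theta^2+e^y)\ge-2e^{1+S+\theta\lambda-\lambda^2/2}\ge-2e^{1+S+x_2}\,e^{-x_2^2/(2\theta^2)} .$$

Put $E(\theta)=e^{-x_1^2/(2\theta^2)}$. Because $x_1<x_2$, the two cases show that
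$$r(\theta)=\tfrac12\theta^2(1-E(\theta))$$
is attainable at every level on an interval $[0,\theta_0]$. Since $E$ is increasing, Lemma C.2 gives $\mathsf{SC}(\nu)\le T^\star(\Delta)/(1-E(\Delta_{\max}))$. This implies the first bound after decreasing $\theta_0$. For arbitrary gaps, take $\Delta_j'=\min(\Delta_j,\theta_0)$ to obtain $O(H+K)$.

For $K=2$, use equal weights and write $\theta=(1+u)\Delta/2$ with $|u|\le1$. Choose $\zeta>0$ with $x_1/(1+\zeta)>x$. Then
$$\frac{r(\theta)+r(\Delta-\theta)}2\ge\frac{\Delta^2}8\times\begin{cases}1-E\big((1+\zeta)\Delta/2\big),&|u|\le\zeta,\\(1+\zeta^2)(1-E(\Delta)),&|u|>\zeta.\end{cases}$$
For small $\Delta$, both factors are at least $(1+e^{-2x^2/\Delta^2})^{-1}$. This proves (a).

**Part (b).** For $s,k>0$, let $Q$ be $\mathcal N_0$ conditioned on $(-\infty,-k)$, and put $p=\Phi(-k)$. The density of $(1-\varepsilon)\mathcal N_s+\varepsilon Q$ relative to $\mathcal N_s$ is at least
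$$(1-\varepsilon)\Big(1+\frac{\varepsilon e^{sk}}p\mathbf 1\{z<-k\}\Big).$$
Hence
$$d_\varepsilon(s)\le\frac{s^2}2-\log(1-\varepsilon)-p\log\Big(1+\frac{\varepsilon e^{sk}}p\Big).$$

Fix $\beta\in(0,1)$, and take $k=\beta\lambda(\varepsilon)$ and $s=\theta+U(\varepsilon)$. As $\varepsilon\to0$ with $\theta$ bounded, $p=\varepsilon^{\beta^2+o(1)}$ and $e^{sk}=\varepsilon^{-o(1)}$. So $\varepsilon e^{sk}/p\to0$. For any tolerance $U$, uniformly over bounded $\theta>0$, it follows that
$$d_\varepsilon(\theta+U(\varepsilon))\le\frac{\theta^2}2+\theta U(\varepsilon)+\frac{U(\varepsilon)^2}2+(1+o(1))\varepsilon-(1-o(1))\,\varepsilon e^{\beta\theta\lambda(\varepsilon)}.\tag{14}$$

Now let $U=U_C$ and $x>x_C$. Choose $\beta$ with $e^{\beta x}-1>Cx$. Set $\theta=\Delta/2$ and $\varepsilon=e^{1-x^2/(2\theta^2)}$, so that $\theta\lambda(\varepsilon)=x$. Then $\theta U(\varepsilon)=(Cx+o(1))\varepsilon$ and $U(\varepsilon)^2=o(\varepsilon)$.

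By (14), $D(\theta)\le\theta^2/2-c\varepsilon$ for some $c>0$ and all small $\theta$. By (7), for small $\Delta$,
$$T_U(\nu)\ge\frac2{\theta^2}\Big(1+\frac{2c\varepsilon}{\theta^2}\Big)\ge\frac8{\Delta^2}\big(1+e^{-2x^2/\Delta^2}\big).\qquad∎$$

## F Proof of Theorem 4.5

**Part (a).** Fix $\theta>0$. If $U(\varepsilon)\le\varepsilon e^{o(\lambda(\varepsilon))}$, the last term of (14) dominates the three before it. Thus
$$d_\varepsilon(\theta+U(\varepsilon))<\theta^2/2\quad\text{for all sufficiently small }\varepsilon>0.\tag{15}$$

Let $F(w)$ be the infimum in (2). On a clean Gaussian instance it is an infimum of finite linear functions. It is therefore upper semicontinuous and attains its maximum at some $w$. We show that $F(w)<1/T^\star$.

If $w$ has a zero coordinate, moving the mean of that arm gives $F(w)=0$. Otherwise, by the definition of $T^\star$, some $j\ne1$ satisfies
$$\frac{w_1\theta^2+w_j(\Delta_j-\theta)^2}2\le\frac1{T^\star},\qquad\text{where }\theta=\frac{w_j\Delta_j}{w_1+w_j}\in(0,\Delta_j).$$
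Take the alternative at level $\varepsilon$ with
$$m_1=\mu_1-\theta-U(\varepsilon),\qquad m_j=\mu_j+\Delta_j-\theta+U(\varepsilon),$$
and all other means unchanged. Applying (15) to both $\theta$ and $\Delta_j-\theta$ gives $F(w)<1/T^\star$.

**Part (b).** Apply Lemma E.1 with $B(\varepsilon)=b(\varepsilon)+\varepsilon e^{\alpha\lambda(\varepsilon)}$. This function is nondecreasing because $\alpha\le1<\lambda(\varepsilon)$. The first bracket in (11) is nonnegative.

With $\lambda=\lambda(\varepsilon')$ and $e^y-1-y\le y^2e^y/2$, the last two terms of (11) sum to at least
$$\theta\varepsilon'\Big[e^{\alpha\lambda}-\theta-\frac\theta2(\lambda+S)^2e^{\theta(\lambda+S)}\Big].$$
For $\theta\le\alpha/2$, the function $(\lambda+S)^2e^{\theta(\lambda+S)-\alpha\lambda}$ is bounded over $\lambda\ge0$ by a constant depending only on $\alpha$ and $S$. So the bracket is nonnegative for all $\lambda$ once $\theta\le\theta_0(\alpha,\bar\varepsilon)$.

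Thus $r(\theta)=\theta^2/2$ is attainable at every level on $[0,\theta_0]$, and Lemma C.2 gives $\mathsf{SC}(\nu)\le T^\star(\Delta)$. On clean Gaussian instances, restricting (2) to $\varepsilon'=0$ shows that $T_U\ge T^\star$. Equality then follows from Theorem 4.1. ∎
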